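# Nearly Tight Bounds for Exact Interactive Search with a Fixed Number of Mixed Attributes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Interactive search finds a user's favorite among $n$ tuples by showing two tuples at a time. We study how many questions an always-correct algorithm needs when the user has a linear utility without ties and computation is free. Let the $d$ categorical attributes have cardinalities with sum $S$ and product $N$.**

**With at most one numerical attribute, whose values may be arbitrary reals, we give a deterministic algorithm that asks $O(S\log(2d)\log n)$ questions. For fixed $d$ it asks $O(S\log S)$. We also prove that a linear bound is impossible: for fixed $d\ge 3$ and equal cardinalities, some purely categorical datasets require $S(\log S)^{1-1/(d-1)-o(1)}$ questions. A second real-valued attribute changes the worst case from the sum to the product. It becomes $\Theta(\min\{n,N\}+\log n)$.**

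***Index Terms*—user interaction, categorical attribute, query complexity**

## I. Introduction

A product catalogue typically mixes two kinds of attributes. In Table I, everyone prefers a longer battery life, so this attribute is *numerical*. Users disagree about brands and colors, so these attributes are *categorical*. Suppose that Bob is choosing a laptop. A system can show him two laptops, ask which he prefers, and repeat until his favorite is certain.

Table I: A laptop dataset

| Tuple | Brand | Color | Battery life |
|---|---|---|---|
| $p_1$ | Acer | Silver | 0.7 |
| $p_2$ | Acer | Black | 0.8 |
| $p_3$ | Dell | Silver | 0.9 |
| $p_4$ | Dell | Black | 0.6 |

Wang, Wong and Xie [1] named this problem *Interactive Search with Mixed Attributes* (ISM). Let the categorical attributes have cardinalities $s_1,\dots,s_d$. On purely categorical data, their algorithm *SP-Tree* asks $O(s_1+\prod_{i\ge2}s_i^2)$ questions. On mixed data, their algorithm *GE-Graph* asks $O(n)$.

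They also give a lower bound matching *SP-Tree*. In its hard dataset, however, $s_1$ is already as large as the product term, up to a constant. Other cardinalities are therefore left open. For example, if $d\ge3$ and all $s_i=s$, the product $s^{2d-2}$ exceeds the number $s^d$ of possible tuples.

We determine the worst case, for fixed $d$, up to at most one logarithmic factor. Write $S=\sum_i s_i$ and $N=\prod_i s_i$. Throughout, utilities are linear and have no ties, algorithms must always be correct, and only questions are counted.

**Contributions.**

- We prove a superlinear lower bound. For fixed $d\ge3$ and equal cardinalities, $S(\log S)^{1-1/(d-1)-o(1)}$ questions can be necessary, even with randomization and no numerical attribute.
- We give algorithm *CH-List* for datasets with at most one numerical attribute. Its deterministic version asks $O(S\log(2d)\log n)$ questions, and $O(S\log S)$ for fixed $d$. By the lower bound, no smaller power of $\log S$ works for all fixed $d$.
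- We show that with two numerical attributes of unrestricted precision, the worst case is $\Theta(\min\{n,N\}+\log n)$ for all cardinalities.

Table II: Worst-case number of questions for fixed $d$

| Numerical attributes | Previous | This paper |
|---|---|---|
| 0, upper bound | $O(s_1+\prod_{i\ge2}s_i^2)$ [1]; $O(S\log^2S)$ by the methods of [4], [5] | $O(S\log S)$ |
| 1, upper bound | $O(n)$ [1] | $O(S\log S)$ |
| 0 or 1, lower bound ($d\ge3$, equal $s_i$) | $\Omega(S)$ | $S(\log S)^{1-1/(d-1)-o(1)}$ |
| 2 | $O(n)$ [1] | $\Theta(\min\{n,N\}+\log n)$ |

Section II reviews earlier work. Section III defines the problem and states the lower bound. Sections IV and V treat at most one and exactly two numerical attributes, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

In databases, Xie, Wong and Lall [2] studied interactive search with real tuples and numerical attributes, and used binary search for two attributes. Our algorithm in Section V runs that search in all categorical groups at once. The model with categorical attributes is due to [1].

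In learning theory, Kane, Lovett, Moran and Zhang [3] introduced the *inference dimension*. They bounded it by a pigeonhole argument on the consecutive differences of a sorted list. They also showed that comparisons may not help with three real coordinates. Our Theorem 4 is modeled on their construction, with the categorical attributes supplying the third coordinate.

Kane, Lovett and Moran [4] combined inference with Fredman's sorting algorithm [6]. They find the signs of $n$ linear forms in $S$ variables with coefficients in $\{-1,0,1\}$ using $O(S\log S\log n)$ sign and comparison queries. Cohen-Addad et al. [5] adapted inference to optimization over a set family, which gives $O(S\log^2S\log n)$ questions for purely categorical ISM. The sorting step of [4] lowers this to $O(S\log S\log n)$, and we regard that as the previous best bound.

*CH-List* follows this framework and differs in two ways. First, the bounds above rely on coordinates of bounded size, whereas our Lemma 2 allows one arbitrary real coordinate. Second, we pay the information term of Fredman's bound once for the whole interaction, instead of once per sample. The random selection and its analysis use ideas of Clarkson [7] and Seidel [8].

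For lower bounds, Fox and Woodruff [9] showed that finding a minimum cut by comparing cuts takes a number of queries superlinear in the number of vertices. Their feasible sets are large and exponentially many. We know of no earlier bound superlinear in $S$ for a fixed number of categorical attributes. Our hard dataset is built by Erdős's deletion method [10].

## III. Problem Definition

### A. Terminologies

The dataset $\mathcal D$ has $n\ge2$ distinct tuples, $d\ge1$ categorical attributes and $d_{num}$ numerical attributes. Let $V$ be the set of all $S$ possible categorical values, where values of different attributes are distinct. We write $v\in p$ if tuple $p$ has value $v$. A *utility function* has the form

$$f(p)=\sum_{v\in p}g(v)+u\cdot p_{num},$$

where $g:V\to\mathbb R$, and $u$ is a non-negative vector whose entries sum to 1. The last term is absent if $d_{num}=0$.

In [1], $g$ is positive and numerical values lie in $(0,1]$. Adding a constant to $g$ does not change the possible rankings. Neither does shifting or positively rescaling a numerical attribute. We therefore drop both conventions.

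The user has an unknown utility function $f$ with no ties on $\mathcal D$. We write $p\succ q$ if $f(p)>f(q)$.

### B. Problem ISM

A *question* shows two tuples of $\mathcal D$, and the user names the better one. An algorithm is *exact* if it always returns the tuple of highest utility. An exact algorithm may be randomized.

**Problem 1 (ISM [1]).** Given $\mathcal D$, find the user's favorite tuple by an exact algorithm that asks few questions.

**Theorem 1.** There are absolute constants $c>0$ and $s_0$ such that the following holds for $s\ge s_0$ and $3\le d\le\sqrt{\ln s}$. There is a dataset of at most $S\ln s$ tuples, with $d$ categorical attributes of cardinality $s$ and no numerical attribute, on which every exact algorithm asks at least

$$c\,S\left(\frac{\ln s}{d\,(\ln\ln s)^3}\right)^{\frac{d-2}{d-1}}$$

questions in expectation. The expectation is over the algorithm's coins and a user whose values $g(v)$ are independent and uniform in $[0,1]$.

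Intuitively, the hard dataset looks like a tree near each tuple. We can raise the utility of an unseen tuple and cancel the change on its neighbors, then on their neighbors, and so on. The change shrinks as it spreads, so only a question between two nearly tied tuples can detect it. Finding enough near ties takes many questions.

## IV. ISM with At Most One Numerical Attribute

Let $d_{num}\le1$. Algorithm *CH-List* keeps a sorted list of tuples. In each round it picks a tuple that might beat the whole list (tuple selection) and inserts it (information maintenance). It ends when no such tuple remains (stopping condition).

### A. Information Maintenance

We keep a list $\mathcal B$, sorted by the user's preference. We also keep the set $\Pi$ of strict rankings of $\mathcal D$ that come from a utility function and agree with all answers so far.

To insert a tuple $p$, note that each ranking in $\Pi$ puts $p$ in one of the $|\mathcal B|+1$ slots of the list. Choose a *median slot*: at most half of $\Pi$ puts $p$ in a higher slot, and at most half in a lower one. Compare $p$ with the at most two tuples next to this slot, and update $\Pi$. If $p$ belongs in the slot, insert it. Otherwise, repeat.

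**Lemma 1.** Any $T$ insertions ask at most $2T+4S\log_2n$ questions in total.

### B. Tuple Selection

**Definition 1.** Let $B\subseteq\mathcal D$. A tuple $p\notin B$ *challenges* $B$ if some utility function orders $B$ strictly as the user does, and gives $p$ a higher utility than every tuple of $B$.

A tuple that challenges $B$ also challenges every subset of $B$. Once the order of $B$ is known, the challengers can be found by linear programming, without further questions.

**Example 1.** In Table I, every utility function satisfies $f(p_4)=f(p_2)+f(p_3)-f(p_1)-0.4$. If $p_1\succ p_2\succ p_3$, then $f(p_4)<f(p_3)$. So $p_4$ does not challenge $\{p_1,p_2,p_3\}$. □

**Lemma 2.** Let $d_{num}\le1$. There is a positive integer $k=O(S\log 2d)$, depending only on $S$ and $d$, such that in every $B\subseteq\mathcal D$, at most $k$ tuples $p\in B$ challenge $B\setminus\{p\}$.

The difficulty is that a linear relation among the categorical parts of tuples leaves a numerical remainder, such as $-0.4$ in Example 1. This remainder can have any size and either sign. It is, however, the same for all users, and the proof uses this to play two challengers against each other.

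In each round we select a uniformly random challenger of $\mathcal B$.

**Lemma 3.** Fix the user, let $T$ be the number of rounds, and let $J=\lfloor\log_2n\rfloor+1$. Then $\mathbb E[2^T]\le2^{23kJ}$.

### C. Analysis

**Algorithm 1: *CH-List***

1. Start with $\mathcal B$ empty and $\Pi$ containing all strict rankings induced by utility functions.
2. While $\mathcal B$ has a challenger, pick one uniformly at random and insert it.
3. Return the best tuple of $\mathcal B$.

**Theorem 2.** Let $d_{num}\le1$. *CH-List* is exact. For every dataset, its coins can be fixed so that it asks $O(S\log(2d)\log n)$ questions of every user.

Among tuples with the same categorical values, only the one with the largest numerical value matters. After discarding the others, we have $n\le N\le S^d$. Theorems 1 and 2 then give the following.

**Corollary 1.** Let $d_{num}\le1$, and let all $d$ cardinalities equal $s$. As $s\to\infty$, the worst-case number of questions of the best exact algorithm is

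- between $S(\log S)^{1-1/(d-1)-o(1)}$ and $O(S\log S)$, for fixed $d\ge3$;
- within a factor $(\log\log S)^{O(1)}$ of $S\log S$, for $d=\lceil\ln\ln s\rceil$.

Maintaining $\Pi$ and fixing the coins may take exponential time. With random coins and ordinary binary insertion, the algorithm runs in polynomial time on rational data. By Lemma 3, it then asks $O(S\log(2d)\log^2n)$ questions in expectation. On purely categorical data with $s_1$ close to or above $\prod_{i\ge2}s_i^2$, the bound of *SP-Tree* remains better than ours.

## V. ISM with Two Numerical Attributes

### A. Information Maintenance and Tuple Selection

Let $d_{num}=2$, $u=(\lambda,1-\lambda)$ and $K=\min\{n,N\}$. Divide the tuples into at most $K$ groups by their categorical values. Within a group, the best tuple depends only on $\lambda$. It is given by the upper envelope of the lines $\lambda\mapsto u\cdot p_{num}$.

Algorithm *EN-Search* sorts the breakpoints in $(0,1)$ of all the envelopes and locates $\lambda$ among them by binary search. To test a breakpoint, it shows the two tuples that are consecutive on the envelope there. It then scans the winners of the groups, keeping the best.

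### B. Analysis

**Theorem 3.** Let $d_{num}=2$. *EN-Search* is exact and asks at most $K-1+\lceil\log_2n\rceil$ questions.

The final scan ignores the additive structure of the categorical attributes. In the worst case nothing better is possible.

**Theorem 4.** Let $d_{num}=2$. For all cardinalities and all $n$, there is a dataset of at most $n$ tuples on which every exact algorithm asks some user at least $\max\{K-1,\log_2n\}$ questions in expectation.

**Corollary 2.** With two real-valued attributes, the worst-case number of questions is $\Theta(\min\{n,N\}+\log n)$.

For example, take $d$ binary attributes. With one numerical attribute, $O(d^2\log 2d)$ questions suffice. With two, $2^d-1$ can be necessary. The hard dataset uses numbers of $O(K\log K)$ bits, and for short numbers the methods of [4], [5] still apply. With three or more numerical attributes, the same construction forces $n-1$ questions, which is the phenomenon found in [3].

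## VI. Conclusion

For a fixed number of categorical attributes, the worst-case cost of exact ISM is nearly linear in the sum of the cardinalities when there is at most one numerical attribute. With two real-valued attributes it is governed by their product.

Some gaps remain when $d_{num}\le1$. For fixed $d\ge3$ and equal cardinalities, our bounds differ by a factor $(\log S)^{1/(d-1)+o(1)}$. For $d=2$, we do not know whether $O(S)$ questions suffice. Theorem 1 also does not cover algorithms that may err with small probability.

## Appendix: Proofs

### A. Proof of Theorem 1

Put $L=\ln s$, $\ell=\ln L$, $c_1=e^{-4}/5000$ and $c_0=c_1/60$. Define

$$\Delta=\left\lfloor\left(\frac{c_0L}{d\ell^3}\right)^{\frac{d-2}{d-1}}\right\rfloor,\qquad m=\Delta S,\qquad t=\lceil2\ell\rceil,\qquad r=\left\lfloor\frac{L}{9\ell}\right\rfloor,$$

$$\rho=(5000\Delta)^{-1/(d-2-2/t)},\qquad \eta=2^{-\lfloor r/t\rfloor}.$$

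Since $3\le d\le\sqrt L$, for large $s$ we have $8\le\Delta\le L$, $t\ge\ln(5000\Delta)\ge4$ and $2r+1\le L/(4\ell)$. Also $\frac1{d-2-2/t}-\frac1{d-2}\le\frac4t$, so

$$\rho\ge e^{-4}(5000\Delta)^{-1/(d-2)}\ge c_1\Delta^{-1/(d-2)}.\tag{1}$$

The *incidence graph* of a dataset joins each tuple to its $d$ values. A tuple is *inside* $U\subseteq V$ if all its values are in $U$.

**Lemma 4.** There is a dataset with between $m/2$ and $m$ tuples such that

- (P1) every cycle of the incidence graph passes through more than $2r+1$ tuples;
- (P2) if $|U|\le\rho S$, then at most $\frac t{t+2}|U|$ tuples are inside $U$.

*Proof.* Draw $m$ tuples independently and uniformly.

A cycle through $j\ge2$ draws is specified by $j$ draws and $j$ values. Each draw must contain two prescribed values, which has probability at most $s^{-2}$. So the expected number of such cycles is at most $(mS/s^2)^j=(\Delta d^2)^j\le L^{2j}$. The sum over $j\le2r+1$ is at most $2\sqrt s$. With probability at least $1/2$, there are at most $4\sqrt s\le m/2$ of these short cycles.

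Next fix an integer $1\le a\le\rho S$. Put $\beta=a/S$ and $j=\lfloor ta/(t+2)\rfloor+1$, so that $a\le(1+2/t)j\le2j$. By the AM–GM inequality, a draw is inside a given set of $a$ values with probability at most $\beta^d$. The probability that some set of $a$ values has $j$ draws inside it is therefore at most

$$\left(\frac e\beta\right)^{a}\left(\frac{em}j\right)^j\beta^{dj}\le\left(2e^3\Delta\,\beta^{\,d-2-2/t}\right)^j\le100^{-j}\le10^{-a}.$$

The sum over $a$ is at most $1/9$.

Hence some outcome satisfies (P2) and has at most $m/2$ short cycles. Delete one draw from each short cycle. Two equal draws form a short cycle, so the remaining tuples are distinct. □

Fix this dataset. For $\delta:V\to\mathbb R$, write $\delta(p)=\sum_{v\in p}\delta(v)$.

**Lemma 5.** Let $U_0\subseteq V$ satisfy $(t+2)(|U_0|+1)\le\rho S$. For all but at most $S$ tuples $x$, there is a function $\delta$ that vanishes on $U_0$, has $\delta(x)=1$, and has $|\delta(y)|\le\eta$ for every tuple $y\ne x$.

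*Proof.* Start with $U=U_0$, and call a value *free* if it is not in $U$. Apply the following rules until neither applies.

- (a) If a tuple has exactly one free value, add that value to $U$.
- (b) Suppose the incidence graph has a path $y_1,v_1,y_2,\dots,v_{t-1},y_t$ in which every $v_i$ is free and every tuple $y_i$ has at most two free values. Add all free values of these tuples to $U$.

Rule (a) adds one value and puts at least one new tuple inside $U$. Rule (b) adds at most $t+1$ values and puts at least $t$ new tuples inside $U$. So at least $\frac t{t+1}(|U|-|U_0|)$ tuples are inside $U$ at all times.

We claim that $|U|\le(t+2)|U_0|$ throughout. If this holds before a step, then $|U|\le\rho S$ after it. By (P2), $\frac t{t+1}(|U|-|U_0|)\le\frac t{t+2}|U|$, which is the claim again. In particular, at most $|U|\le S$ tuples are inside the final set $U$.

Let $x$ be any other tuple, and let $v_0$ be a free value of $x$. By (P1), the vertices within distance $2r+1$ of $v_0$ induce a tree. Root it at $v_0$ and set $\delta(v_0)=1$.

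Process the tuples $y\ne x$ of depth at most $2r-1$ from the top down. Suppose the parent $v$ of $y$ has received a nonzero weight. Then $v$ is free. Since (a) does not apply, $y$ has $b\ge1$ free children. Give each of them the weight $-\delta(v)/b$. All values that receive no weight in this way get weight 0.

The function $\delta$ is supported on free values of depth at most $2r$, and $\delta(x)=1$. Every other tuple $y$ has $\delta(y)=0$ unless its depth is $2r+1$. In that case $\delta(y)$ is the weight of its parent.

If this weight is nonzero, the path from $v_0$ to the parent passes through $r$ tuples and only free values. Since (b) does not apply, any $t$ consecutive tuples on the path include one with at least three free values. There $b\ge2$, so the absolute weight is at least halved. It never increases along the path, and so $|\delta(y)|\le2^{-\lfloor r/t\rfloor}$. □

The *support* of a question is the set of values that belong to exactly one of its two tuples. A question is *$\mu$-close* if the two utilities differ by at most $\mu$.

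**Lemma 6.** Fix a deterministic algorithm, an integer $Q\ge1$ and $0<\mu<1/2$. Let the values $g(v)$ be independent and uniform in $[0,1]$. With probability at least $1/2$, the supports of the $\mu$-close questions among the first $Q$ questions have a union $U_0$ with

$$|U_0|\le\frac{2d(2Q+1)}{\log_2(1/(2\mu))}.$$

*Proof.* Scan these close questions in order. Mark a question if its support contains a value that is in no previously marked support. Then $U_0$ is the union of the marked supports, each of size at most $2d$.

Consider any fixed list of $j$ questions in which each support contains a new value. Condition on $g$ at all values except the new value $v$ of the last question. This determines which earlier questions are close. The utility difference in the last question is $\pm g(v)$ plus a constant, so it is close with probability at most $2\mu$. By induction, all $j$ questions are close with probability at most $(2\mu)^j$.

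The first $Q$ questions form one of at most $2^Q$ sequences, and each has at most $2^Q$ subsequences. So at least $j$ questions are marked with probability at most $4^Q(2\mu)^j$. This is at most $1/2$ for $j=\lceil(2Q+1)/\log_2(1/(2\mu))\rceil$. Otherwise $|U_0|\le2d(j-1)$. □

*Proof of Theorem 1.* By averaging over the coins, it suffices to consider a deterministic exact algorithm. Take $Q=\lfloor m/16\rfloor$ and $\mu=4d\eta$. For large $s$,

$$\log_2\frac1{2\mu}=\lfloor r/t\rfloor-\log_2(8d)\ge\frac L{20\ell^2},\qquad 2Q+1\le\frac m4,\qquad t+2\le3\ell.$$

Suppose that the event of Lemma 6 holds and that $g$ produces no ties. This has probability at least $1/2$. Then $|U_0|\le10d\Delta S\ell^2/L$, and this upper bound exceeds 1. By the definition of $\Delta$ and by (1),

$$(t+2)(|U_0|+1)\le\frac{60\,d\ell^3\Delta}{L}\,S\le60c_0\,\Delta^{-1/(d-2)}S\le\rho S.$$

So Lemma 5 applies to $U_0$.

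Assume that the algorithm stops within $Q$ questions. It has shown at most $2Q\le m/8$ tuples, and Lemma 5 excludes at most $S\le m/8$. The dataset has at least $m/2$ tuples. So some tuple $x$ is neither shown, nor excluded, nor returned. Take its function $\delta$, and consider the user $g'=g+2d\,\delta$.

In a close question, the utility difference is unchanged, because $\delta$ vanishes on the support. In any other question that was asked, the difference exceeds $\mu$ in absolute value and changes by at most $4d\eta=\mu$. Hence $g'$ gives the same answers as $g$.

Under $g'$, however, $x$ has utility at least $2d$, and every other tuple has utility at most $d+\mu/2<2d$. A small perturbation of $g'$ removes all ties and preserves both the answers and the favorite. The algorithm returns the wrong tuple for this user, a contradiction.

Thus the algorithm asks more than $m/16$ questions with probability at least $1/2$. Its expected number of questions is at least $\Delta S/32$, which gives the stated bound. □

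### B. Proofs for Section IV

Let $\chi(p)\in\{0,1\}^V$ be the indicator vector of the values of $p$. Let $w(p)$ be the numerical value of $p$, or 0 if there is none. Every utility function has the form $g\cdot\chi(p)+w(p)$.

*Proof of Lemma 1.* A strict ranking is determined by the cell containing $g$ in an arrangement of at most $H=\binom n2$ affine hyperplanes in $\mathbb R^S$. So initially $|\Pi|\le\sum_{i\le S}\binom Hi\le(H+1)^S\le n^{2S}$.

Each attempt asks at most two questions. It either completes an insertion or removes at least half of $\Pi$. The user's ranking always stays in $\Pi$, so the second outcome occurs at most $2S\log_2n$ times in the whole run. □

*Proof of Lemma 2.* Let $E$ be the set of tuples $p\in B$ that challenge $B\setminus\{p\}$, and assume it is nonempty. For each $p\in E$, fix a utility function $f_p$ that puts $p$ first in $E$ and orders $E\setminus\{p\}$ as the user does.

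We build a chain $y_0\succ y_1\succ\cdots$ in $E$, starting from the best tuple $y_0$. Given $y_0,\dots,y_j$, put $h_i=\chi(y_i)-\chi(y_{i-1})$. Let $\Sigma_j$ be the set of subset sums of $h_1,\dots,h_j$, with $\Sigma_0=\{0\}$. Call a tuple $p\in E$ below $y_j$ *spanned* if $2(\chi(p)-\chi(y_j))$ is a difference of two elements of $\Sigma_j$.

*Claim: at most one tuple is spanned.* Let $p$ be spanned. Then $\chi(p)-\chi(y_j)=\sum_i\alpha_ih_i$ with all $|\alpha_i|\le1/2$. For every utility function $f'$,

$$f'(p)-f'(y_j)=\theta+\sum_i\alpha_i\big(f'(y_i)-f'(y_{i-1})\big),$$

where $\theta=w(p)-w(y_j)-\sum_i\alpha_i(w(y_i)-w(y_{i-1}))$ does not depend on $f'$. Put $\sigma(f')=f'(y_0)-f'(y_j)$. If $f'$ decreases along the chain, telescoping gives

$$|f'(p)-f'(y_j)-\theta|\le\sigma(f')/2.\tag{2}$$

Let $q\ne p$ be another tuple of $E$ below $y_j$. Both $f_p$ and $f_q$ decrease along the chain.

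- Since $f_p(p)>f_p(y_0)$, inequality (2) gives $\theta>\sigma(f_p)/2$.
- Since $f_q(p)<f_q(y_j)$, inequality (2) gives $\theta<\sigma(f_q)/2$.

Hence $\sigma(f_p)<\sigma(f_q)$. If $q$ were also spanned, the same argument would give the reverse inequality. This proves the claim.

While at least two tuples of $E$ lie below $y_j$, let $y_{j+1}$ be one of the next two that is not spanned. If the chain ends at $y_z$, then $|E|\le2z+2$.

At each step, no two elements of $\Sigma_j$ differ by $2h_{j+1}$, and $h_{j+1}\neq0$. So $\Sigma_j$ splits into maximal progressions with difference $h_{j+1}$, each of length at most 2. Each progression contributes its own new point to $\Sigma_{j+1}=\Sigma_j\cup(\Sigma_j+h_{j+1})$. Therefore $|\Sigma_{j+1}|\ge\frac32|\Sigma_j|$.

The elements of $\Sigma_z$ are integer vectors of $\ell_1$-norm at most $2dz$. Counting these as in [4],

$$(3/2)^z\le2^S\binom{2dz+S}{S}\le\big(2e(1+2dz/S)\big)^S.$$

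With $a=z/S$, this gives $a\ln(3/2)\le\ln(4ed)+\ln(1+a)$. Hence $a=O(\log2d)$. □

*Proof of Lemma 3.* The set of challengers only shrinks. Divide the run into phases, where a phase that starts with $y$ challengers ends once at most $y/2$ remain. There are at most $J$ phases.

Condition on the history before a phase, and let $\tau$ be its number of rounds. If $\tau\ge j$, its first $j$ selections $p_1,\dots,p_j$ are distinct, and each $p_i$ challenges $\{p_1,\dots,p_{i-1}\}$.

There are at most $\binom yj k^j$ such sequences. Indeed, choose the set first and then order it from last to first. By Lemma 2, each position has at most $k$ choices. Each selection in the phase is made among more than $y/2$ tuples, so

$$\Pr[\tau\ge j]\le\binom yj k^j\left(\frac2y\right)^j\le\left(\frac{2ek}j\right)^j\le4^{-j}\qquad\text{for }j\ge22k.$$

It follows that $\mathbb E[2^\tau]\le2^{22k}+1\le2^{23k}$. Multiplying these conditional bounds over the phases proves the lemma. □

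*Proof of Theorem 2.* If the favorite tuple is not in $\mathcal B$, the user's own utility function shows that it is a challenger. So it is in $\mathcal B$ at the end, and the algorithm is exact.

Represent the coins by $n$ independent uniform numbers in $[0,1)$, one for each possible round. The run depends on the user only through the ranking of $\mathcal D$. For each ranking, Lemma 3 and Markov's inequality give

$$\Pr\big[T\ge23kJ+2S\log_2n+1\big]\le\tfrac12\,n^{-2S}.$$

There are at most $n^{2S}$ rankings, so some choice of coins avoids all these events. With that choice, $T=O(S\log(2d)\log n)$ for every user. Lemma 1 completes the proof. □

*Proof of Corollary 1.* The upper bounds follow from Theorem 2 and $\log n\le d\log S$. The lower bounds follow from Theorem 1, adding a constant numerical attribute if $d_{num}=1$. For $d=\lceil\ln\ln s\rceil$, use $(\ln s)^{1/(d-1)}=O(1)$. □

### C. Proofs for Section V

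*Proof of Theorem 3.* A group of $b$ tuples has at most $b-1$ breakpoints. So all the breakpoints divide $[0,1]$ into at most $n$ intervals.

The two tuples shown for a breakpoint $\lambda_0$ have the same categorical values, and their lines cross at $\lambda_0$. The answer therefore tells on which side of $\lambda_0$ the value $\lambda$ lies. Equality is excluded because there are no ties.

After $\lceil\log_2n\rceil$ questions, the interval of $\lambda$ is known, and with it the winner of every group. The scan asks at most $K-1$ more questions. □

*Proof of Theorem 4.* We give one dataset for each of the two terms.

For the first, number the categorical combinations $1,\dots,N$ in mixed radix. The number of a combination is then a sum of one term for each of its values. Put $M=4K^2$. For $1\le i\le K$, let $p_i$ have combination number $i$ and numerical values $(M^i,-iM^i)$. For $1\le j\le K$, put $C_j=KM^{j-1}$ and

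$$f_j(p_i)=\left(j+\tfrac12-i\right)M^i-C_j\,i.$$

The first term uses the positive numerical weights $(j+\frac12,1)$. The second is additive over the categorical values. So $f_j$ is a positive multiple of a utility function. Its values are as follows.

- For $i<j$, the first term lies in $(0,C_j)$. Hence $-C_ji<f_j(p_i)<-C_j(i-1)$.
- For $i>j$, the first term is negative and decreasing in $i$. Hence $f_j(p_i)$ is decreasing in $i$ and less than $-C_ji$.
- For $i=j$, we have $f_j(p_j)=M^{j-1}(2K^2-Kj)>0$.

Thus $f_j$ ranks $p_j$ first and the other tuples in index order.

Run an exact algorithm with user $f_1$. If some $p_j$ with $j\ge2$ loses no question, then user $f_j$ gives the same answers but has a different favorite. So each of $p_2,\dots,p_K$ loses a question, and at least $K-1$ questions are asked. (With three numerical attributes, $-i$ can serve as the third one. Then no categorical attribute is needed, and we may take $K=n$.)

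For the second term, take $n$ tuples with the same categorical values and with distinct numerical vectors on the positive quarter of the unit circle. Each is the favorite of some user without ties. For any fixed coins, the answer sequences of these $n$ users form a binary prefix code, whose average length is at least $\log_2n$. □

*Proof of Corollary 2.* Combine Theorems 3 and 4. □
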